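\documentclass[journal,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\hz}{\hat{\boldsymbol{\zeta}}}
\newcommand{\bd}{\boldsymbol{\delta}}

\title{Coupled Constraints over Time-Varying Digraphs:\\
A Counterexample and Short Proofs of Corrected Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

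\begin{document}
\maketitle

\begin{abstract}
Kim and Ahn state that their distributed method for convex problems with coupled constraints has a summable dual gap, and hence an $O(1/k)$ rate, on any sequence of strongly connected digraphs with self-loops and doubly stochastic weights.
We show that this theorem is false, so it has no proof at full strength: on a quadratic problem with two agents, the method diverges geometrically for every step size that the theorem allows.
We then give short, self-contained proofs of two corrected versions.
The first keeps the step sizes and the whole conclusion, and adds a mixing condition that a fixed number of communication rounds can provide.
The second keeps one round per iteration and uses smaller step sizes, with a sharp threshold for their product.
Both cover nonsmooth objectives and nonlinear coupled inequalities.
\end{abstract}

\section{Introduction}
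When agents share a resource, as generators share a demand in economic dispatch, the costs are private but the constraints involve everyone.
A distributed method must solve such a problem by messages between neighbors, over links that may be one-way and may change.
Duality connects two lines of work on this question: consensus optimization and constraint coupled optimization.

In consensus optimization, EXTRA and P-EXTRA \cite{extra,pextra} converge with a constant step size on a fixed undirected graph.
Their stability depends on the weights.
Li and Yan \cite{liyan} relax the lower bound on the eigenvalues of the averaged weight matrix to $-1/3$, while Yuan et al.\ \cite{yuan} exhibit nonsymmetric weights for which EXTRA diverges.
Time-varying balanced digraphs have been handled by a Lyapunov function independent of the graph \cite{kia}, by a small-gain argument \cite{diging}, and by a fixed number of communication rounds per iteration \cite{vanscoy}.
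These three results concern smooth, strongly convex, unconstrained problems.
The dual problem below is constrained and need not be strongly concave.

In constraint coupled optimization, Wu, Wang, and Lu \cite{wu} apply P-EXTRA to a dual problem and obtain an $O(1/k)$ rate for fixed, symmetric, positive semidefinite weights.
On time-varying digraphs, Su et al.\ \cite{su} study resource allocation in continuous time, and Aybat and Hamedani \cite{aybat} treat conic constraints with a growing number of rounds per iteration.
The method of Kim and Ahn \cite{kimahn} uses one round and constant step sizes.
Their main theorem asserts an $O(1/k)$ dual rate, and their argument uses aggregate lower-bounding \cite{dagp}, cyclic monotonicity, and an auxiliary optimal control problem.

This article shows that the asserted theorem fails and proves the rate under added hypotheses.
The contributions are the following.
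\begin{itemize}
\item We disprove Theorems~1 and~2 of \cite{kimahn} and locate the error in the argument (Theorem~\ref{thm:false} and Remark~\ref{rem:error}).
\item We prove the asserted bound, with the asserted step sizes, for sufficiently mixing weights (Theorem~\ref{thm:mixing}).
The proof is a single Lyapunov inequality and needs none of the three tools just listed.
\item We prove the bound with smaller step sizes for all weights with a uniform spectral gap (Theorem~\ref{thm:gain}).
If a coupled inequality is inactive at the optimum, this version measures the gap at the limiting allocation.
\end{itemize}
Two ideas in the proofs are borrowed.
The squared norm of a sum of multiplier error and allocation error is the decreasing quantity in Spingarn's method of partial inverses \cite{spingarn}, and a weighted form of it appears in \cite{kia}.
The closing of two estimates against each other in Theorem~\ref{thm:gain} is a small-gain argument in the spirit of \cite{diging}.

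Section~\ref{sec:problem} recalls the setting, Section~\ref{sec:convergence} states the results, and Section~\ref{sec:example} solves the counterexample exactly.
Section~\ref{sec:conclusion} lists what remains open.
The convergence proofs are in the appendices.

\emph{Notation}:
Bold letters stack the vectors of the $N$ agents, and $N\times N$ matrices act on them blockwise.
We write $J=1_N1_N^T/N$ and $\mathbf{a}_\perp=(I-J)\mathbf{a}$.
The $l$th \emph{slice} of $\mathbf{a}$ is $(a_{1l},\dots,a_{Nl})\in\R^N$.
The Euclidean and spectral norms are both $\norm{\cdot}$, the entrywise positive part is $[\cdot]_+$, and $\proj_M$ is the projection onto $M$.

\section{Problem, Algorithm, and Assumptions}\label{sec:problem}
Agents $i=1,\dots,N$ communicate over digraphs $\mathcal{G}_k$ in order to solve
\begin{equation}\label{eq:problem}
\min_{\bx}\ f(\bx)=\sum_i f_i(x_i)
\quad\text{subject to}\quad
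\sum_i (A_ix_i-b_i)=0,\qquad \sum_i g_i(x_i)\le 0,
\end{equation}
where $f_i:\R^{d_i}\to\R$, $A_i\in\R^{p\times d_i}$, $b_i\in\R^p$, and $g_i:\R^{d_i}\to\R^q$.
The hypotheses of \cite{kimahn} are as follows.
\begin{assumption}\label{asm:first}
Each $f_i$ is $\mu$-strongly convex, and each component $g_{il}$ is convex.
\end{assumption}
\begin{assumption}\label{asm:lip}
Every subgradient of every $g_{il}$ has norm at most $L_g$, where $L_g>0$.
\end{assumption}
\begin{assumption}
Some point satisfies the equalities in \eqref{eq:problem} and satisfies the inequalities strictly.
\end{assumption}
\begin{assumption}
Every $\mathcal{G}_k$ is strongly connected and has all self-loops.
\end{assumption}
\begin{assumption}\label{asm:last}
The matrices $W^k$ are doubly stochastic, and $W^0=I$.
For $k\ge1$, $W^k_{ij}>0$ exactly when $(j,i)$ is an edge of $\mathcal{G}_k$.
\end{assumption}

\subsection{Problem Reformulation}
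Put $G_i(x)=(A_ix-b_i,\,g_i(x))$ and $\D=\R^p\times\R^q_+$.
Let $L=\max_i(\norm{A_i}^2+qL_g^2)/\mu$ be the constant of \cite{kimahn}, which is positive unless the constraints are vacuous.
Assumption~\ref{asm:lip} gives
\begin{equation}\label{eq:lip}
\norm{G_i(x)-G_i(x')}^2\le \mu L\norm{x-x'}^2 .
\end{equation}
Problem \eqref{eq:problem} has a unique solution $\bx^*$.
By the Kuhn--Tucker theorem \cite[Theorems~28.2 and~28.3]{rockafellar}, it has a geometric multiplier, that is, a vector $\zeta^*\in\D$ such that each $x_i^*$ minimizes $f_i+\ip{\zeta^*,G_i}$ and $\ip{\zeta^*,\sum_iG_i(x_i^*)}=0$.
Fix any such $\zeta^*$.

An \emph{optimal allocation} is a vector $\bw^*$ with $\sum_i w_i^*=0$ whose slacks $c_i=w_i^*-G_i(x_i^*)$ lie in $\{0\}^p\times\R^q_+$.
The mean slack $\bar c=-\frac1N\sum_iG_i(x_i^*)$ does not depend on $\bw^*$, and
\begin{equation}\label{eq:slack}
0\le c_i\le N\bar c,\qquad \ip{\zeta^*,c_i}=\ip{\zeta^*,\bar c}=0 .
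\end{equation}
If no inequality is inactive at $\bx^*$, then $\bar c=0$ and the optimal allocation is unique.

\subsection{The Algorithm}
Agent $i$ keeps a multiplier $\zeta_i^k=(u_i^k,y_i^k)$ and an allocation $w_i^k=(v_i^k,z_i^k)$.
Write $\hz^k=W^k\bz^k$.
Given $\rho,\gamma>0$, an arbitrary $\bz^0$, and $\bw^0=0$, Algorithm~1 of \cite{kimahn} is
\begin{subequations}\label{eq:alg}
\begin{align}
x_i^{k+1}&=\argmin_x\ f_i(x)+\frac1{2\rho}\norm[\big]{\proj_\D\big(\hat\zeta_i^k+\rho(G_i(x)-w_i^k)\big)}^2,\label{eq:alg-x}\\
\zeta_i^{k+1}&=\proj_\D\big(\hat\zeta_i^k+\rho(G_i(x_i^{k+1})-w_i^k)\big),\label{eq:alg-z}\\
w_i^{k+1}&=w_i^k+\gamma(\zeta_i^{k+1}-\hat\zeta_i^{k+1}).
\end{align}
\end{subequations}
The objective in \eqref{eq:alg-x} differs from their augmented Lagrangian by a term independent of $x$.
Double stochasticity keeps $\sum_iw_i^k=0$.

\section{Convergence Analysis}\label{sec:convergence}
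For an optimal allocation $\bw^*$, the local dual functions and the dual gap are
\[
\varphi_i(\zeta)=\min_x\ f_i(x)+\ip{\zeta,G_i(x)-w_i^*},
\qquad
\Delta^k=\sum_i\big(\varphi_i(\zeta^*)-\varphi_i(\zeta_i^k)\big).
\]
They are finite by \eqref{eq:lip} and strong convexity.
Theorem~1 of \cite{kimahn} asserts that Assumptions~\ref{asm:first}--\ref{asm:last}, $\gamma=1/\rho$, and $\rho<1/(2L)$ imply
\begin{equation}\label{eq:bound}
\sum_{k=0}^{K-1}\Delta^k\le\frac{C_0}{2\rho}
\end{equation}
for some constant $C_0$ and all large $K$.
Theorem~2 there asserts that $\bx^k\to\bx^*$ under the same conditions.

We measure the errors by
\[
e_i^k=\zeta_i^k-\zeta^*,\qquad
\delta_i^k=\rho\big(G_i(x_i^k)-G_i(x_i^*)\big),\qquad
s_i^k=\rho\big(w_i^k-G_i(x_i^*)\big).
\]
With $\theta=\gamma\rho$, the last two updates in \eqref{eq:alg} become
\begin{equation}\label{eq:rec}
\bz^{k+1}=\proj_{\D^N}\big(\hz^k+\bd^{k+1}-\bs^k\big),\qquad
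\bs^{k+1}=\bs^k+\theta\big(\bz^{k+1}-\hz^{k+1}\big).
\end{equation}
The mean $J\bs^k$ is the constant vector $\bar\bs=\rho\,1_N\otimes\bar c$, and we put $\tau^k=\ip{\bar\bs,\bz^k}=\ip{\bar\bs,\be^k}$.
As in \cite{kimahn}, we split the gap into $T^k=\sum_i\ip{c_i,\zeta_i^k}$ and $\Phi^k=\Delta^k-T^k$.

\begin{lemma}\label{lem:gap}
For $k\ge1$, the quantity $\Phi^k$ does not depend on $\bw^*$, we have $0\le\rho T^k\le N\tau^k$, and
\[
\rho\mu\norm{\bx^k-\bx^*}^2\ \le\ 2\rho\Phi^k\ \le\ -2\ip{\be^k,\bd^k}-\frac{\norm{\bd^k}^2}{\rho L}.
\]
\end{lemma}
\begin{IEEEproof}
The bounds on $T^k$ follow from \eqref{eq:slack} and $\zeta_i^k\in\D$.
By \eqref{eq:alg-z}, the optimality condition of \eqref{eq:alg-x} reads
$0\in\partial f_i(x_i^k)+A_i^Tu_i^k+\sum_ly_{il}^k\,\partial g_{il}(x_i^k)$.
Thus $x_i^k$ minimizes the $\mu$-strongly convex function $f_i+\ip{\zeta_i^k,G_i}$.
Since $\varphi_i(\zeta^*)=f_i(x_i^*)$, this gives
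\[
\Phi^k=f(\bx^*)-f(\bx^k)-\tfrac1\rho\ip{\bz^k,\bd^k}\ \ge\ \tfrac\mu2\norm{\bx^k-\bx^*}^2 .
\]
Likewise $x_i^*$ minimizes $f_i+\ip{\zeta^*,G_i}$, so
\[
-\Phi^k-\tfrac1\rho\ip{\be^k,\bd^k}
=f(\bx^k)-f(\bx^*)+\tfrac1\rho\ip{1_N\otimes\zeta^*,\bd^k}\ \ge\ \tfrac\mu2\norm{\bx^k-\bx^*}^2 .
\]
By \eqref{eq:lip}, the last quantity is at least $\norm{\bd^k}^2/(2\rho^2L)$.
\end{IEEEproof}

The first result says that \eqref{eq:bound} does not follow from the hypotheses of \cite{kimahn}.

\begin{theorem}[Divergence]\label{thm:false}
For each $\sigma\in(0,1)$ there is a two-agent instance satisfying Assumptions~\ref{asm:first}--\ref{asm:last}, with $L>1$ and $\norm{W^k-J}=\sigma$ for $k\ge1$, on which $\Delta^k$ and $\norm{\bx^k-\bx^*}$ tend to infinity geometrically whenever
\begin{equation}\label{eq:unstable}
\gamma\rho\,(1+\sigma)>2(1-\sigma+\rho).
\end{equation}
For $\sigma=2/3$ and $\gamma=1/\rho$, this includes every $\rho<1/(2L)$.
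\end{theorem}
\begin{IEEEproof}
The instance is constructed and solved in Section~\ref{sec:example}.
\end{IEEEproof}

One must therefore restrict the weights or change the step sizes.
The next two theorems treat these options in turn.

\begin{theorem}[Original step sizes]\label{thm:mixing}
Suppose Assumptions~\ref{asm:first}--\ref{asm:last} hold, $\gamma=1/\rho$, $\rho\le1/(2L)$, and
\begin{equation}\label{eq:mixing}
|NW^k_{ij}-1|\le\tfrac16\qquad\text{for all $i,j$ and all $k\ge1$.}
\end{equation}
Then \eqref{eq:bound} holds for every optimal allocation and every $K\ge1$, with a constant $C_0$ that does not depend on the matrices $W^k$.
\end{theorem}
\begin{IEEEproof}
The proof and the value of $C_0$ are in Appendix~\ref{app:mixing}.
\end{IEEEproof}

\begin{theorem}[One round on sparse digraphs]\label{thm:gain}
Suppose Assumptions~\ref{asm:first}--\ref{asm:last} hold, $\norm{W^k-J}\le\sigma<1$ for all $k\ge1$, and
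\begin{equation}\label{eq:steps}
\eta:=1-\frac{\gamma\rho\,(1+\sigma)}{2(1-\sigma)}>0,
\qquad
\rho L\le\frac{\eta^2(1-\sigma)}{4\sqrt N}.
\end{equation}
Then $\bw^k$ converges to an optimal allocation.
With this allocation as $\bw^*$, the bound \eqref{eq:bound} holds for a finite $C_0$ and every $K\ge1$.
If no inequality is inactive at $\bx^*$, then $C_0$ depends on the matrices $W^k$ only through $\sigma$.
\end{theorem}
\begin{IEEEproof}
The proof and the value of $C_0$ are in Appendix~\ref{app:gain}.
\end{IEEEproof}

\begin{remark}[The added hypotheses]
A uniform $\sigma<1$ exists whenever the positive weights are bounded away from zero.
Indeed, the admissible matrices then form a compact set, and each has $\norm{W-J}<1$ because $W^TW$ is irreducible, stochastic, and positive semidefinite.

With one round per iteration, \eqref{eq:mixing} requires a complete graph.
On sparse digraphs it is met by averaging $R=\lceil\ln(6N)/(1-\sigma)\rceil$ times per iteration and taking $W^k$ to be the product of the matrices used.
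Every entry of that product is within $\sigma^R\le1/(6N)$ of $1/N$.
Since $R$ does not depend on $k$, the rate keeps its order when counted in rounds.
\end{remark}

\begin{remark}[Rate and sharpness]
By concavity, \eqref{eq:bound} bounds the dual gap at the averages $\frac1K\sum_{k<K}\zeta_i^k$ by $C_0/(2\rho K)$.
The condition $\eta>0$ means $\gamma\rho<2(1-\sigma)/(1+\sigma)$.
This threshold is sharp: if $\gamma\rho$ is fixed at a larger value, then \eqref{eq:unstable} holds for all small $\rho$.
For $\gamma=1/\rho$ the threshold is $\sigma=1/3$.
The instance of Theorem~\ref{thm:false} also shows that $1/6$ in \eqref{eq:mixing} cannot be replaced by a number above $1/3$.
\end{remark}

\begin{theorem}[Primal convergence]
Under the hypotheses of Theorem~\ref{thm:mixing} or Theorem~\ref{thm:gain}, we have $\sum_{k\ge1}\norm{\bx^k-\bx^*}^2<\infty$.
In particular, $\bx^k\to\bx^*$.
\end{theorem}
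\begin{IEEEproof}
Lemma~\ref{lem:gap} gives $\frac\mu2\norm{\bx^k-\bx^*}^2\le\Phi^k\le\Delta^k$ for $k\ge1$. Now apply \eqref{eq:bound}.
\end{IEEEproof}

\section{Numerical Example}\label{sec:example}
We prove Theorem~\ref{thm:false} by an exact computation.
Take $N=2$, $d_i=p=q=1$, and
\[
f_i(x)=\tfrac12x^2,\quad A_i=1,\quad b_i=0,\quad g_i\equiv-1,\qquad
W^k=\frac12\begin{bmatrix}1-\sigma&1+\sigma\\1+\sigma&1-\sigma\end{bmatrix}\quad(k\ge1).
\]
All five assumptions hold with $\mu=1$ and any $L_g>0$, so $L=1+L_g^2>1$.
Here $\bx^*=0$, $\zeta^*=0$, and $\varphi_i(u,0)=-u^2/2$ for every optimal allocation.

Start from $\mathbf{u}^0=(1,-1)$ and $\mathbf{y}^0=0$.
Then $\mathbf{y}^k=\mathbf{z}^k=0$ for all $k$, and \eqref{eq:alg} gives $\bx^{k+1}=-\mathbf{u}^{k+1}$ and $(1+\rho)\mathbf{u}^{k+1}=W^k\mathbf{u}^k-\rho\mathbf{v}^k$.
For $k\ge1$, the vector $(1,-1)$ is an eigenvector of $W^k$ with eigenvalue $-\sigma$.
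Hence $\mathbf{u}^k=\alpha_k(1,-1)$, $\rho\mathbf{v}^k=\beta_k(1,-1)$, and $\Delta^k=\alpha_k^2$, where $\alpha_1=1/(1+\rho)$, $\beta_0=0$, and
\begin{equation}\label{eq:scalar}
\beta_k=\beta_{k-1}+\theta(1+\sigma)\alpha_k,\qquad
(1+\rho)\alpha_{k+1}=-\sigma\alpha_k-\beta_k\qquad(k\ge1).
\end{equation}
Eliminating $\beta_k$ shows that $(\alpha_k)_{k\ge1}$ satisfies the linear recurrence with characteristic polynomial
\[
\chi(t)=\big((1+\rho)t+\sigma\big)(t-1)+\theta(1+\sigma)t .
\]
We have $\chi(0)<0<\chi(1)$, and \eqref{eq:unstable} says exactly that $\chi(-1)<0$.
So the roots satisfy $t_-<-1$ and $0<t_+<1$, and $\alpha_k=B_-t_-^k+B_+t_+^k$ for $k\ge1$.
Since $\alpha_1>0>\alpha_2$, the coefficient $B_-$ is not zero, and $|\alpha_k|$ grows geometrically.
For $\sigma=2/3$ and $\theta=1$, condition \eqref{eq:unstable} is $\rho<1/2$, which follows from $\rho<1/(2L)$.
This proves Theorem~\ref{thm:false}.

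For instance, with $\sigma=2/3$, $L_g=1$, $\rho=1/9$, and $\gamma=9$,
\[
\alpha_k=\tfrac{45}{38}\big(-\tfrac32\big)^{k-1}-\tfrac{27}{95}\big(\tfrac25\big)^{k-1}\qquad(k\ge1),
\]
whose first values are $0.9$, $-1.89$, $2.619$, and $-4.0149$.

\begin{remark}[The error in the original argument]\label{rem:error}
To bound the third aggregate term, \cite[Appendix~II-B]{kimahn} writes stationarity conditions in which $S_k\Psi$ is taken as the gradient of $\frac12\ip{\Psi,S_k\Psi}$.
The matrix $S_k$ there is block upper triangular and not symmetric, so the gradient is $\frac12(S_k+S_k^T)\Psi$.
The deduction that the multiplier $\lambda_3^k$ vanishes uses the zero last block row of $S_k$.
That row is not zero after symmetrization.
\end{remark}

\begin{remark}[Lazy weights do not suffice]
Take the same local data with $N=4$, $\theta=1$, and $W^k=(I+P)/2$, where $P$ is the cyclic shift.
Along an eigenvector with eigenvalue $\lambda=(1+\mathrm{i})/2$, the recursion \eqref{eq:scalar} holds with $\lambda$ in place of $-\sigma$.
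At $\rho=0$ the roots of $\chi$ are $\lambda\pm\mathrm{i}/\sqrt2$.
One of them has modulus above $1$, and $\alpha_2/\alpha_1=\mathrm{i}$ equals neither.
By continuity, for all small $\rho>0$, the real or the imaginary part of the eigenvector starts an unbounded run.
\end{remark}

\begin{remark}[Some uniformity is needed]
Given any $\gamma,\rho>0$, modify the two-agent example as follows.
Take $(b_1,b_2)=(1,-1)$ and $\bz^0=0$, and replace $-\sigma$ at time $k\ge1$ by $\lambda_k\in(0,1)$, where $\sum_k(1-\lambda_k)\le1/(4\gamma)$.
Then $\Delta^k=\alpha_k^2$ again, and \eqref{eq:scalar} holds with $\beta_k=\rho(v_1^k+1)$, $\beta_0=\rho$, and $\alpha_1=-\rho/(1+\rho)$.
Induction gives $|\alpha_k|\le2$ and $|\beta_k-\rho|\le\rho/2$.
If $\alpha_k$ tended to zero, so would $\beta_k$.
Hence \eqref{eq:bound} fails.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The main theorem of \cite{kimahn} is false as stated.
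Its bound holds with the original step sizes if the weights mix sufficiently, and with smaller step sizes under any uniform spectral gap.
When an inequality is inactive, we have not determined whether Theorem~\ref{thm:gain} holds for every optimal allocation, or with a constant that is uniform over the graph sequence.
We also do not claim that the constant in \eqref{eq:mixing} or the bound on $\rho L$ in \eqref{eq:steps} is optimal.

\appendices
\section{Preliminaries for Proofs}
Put $\br^k=\bz^{k+1}-\hz^k$ and $a_k=\norm{\bz^k_\perp}$.
Throughout the appendices $k\ge1$, so $\bz^k,\hz^k\in\D^N$ and $\tau^k\ge0$.

\subsection{Projection}
By \eqref{eq:rec}, the vector $\br^k+\bs^k-\bd^{k+1}$ is the displacement caused by the projection.
It is nonnegative, and it vanishes at the equality entries and wherever $\bz^{k+1}$ is positive.
Therefore
\begin{align}
\ip{\br^k+\bs^k-\bd^{k+1},\,\bz^{k+1}-\bz}&\le0\qquad\text{for all }\bz\in\D^N,\label{eq:vi}\\
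\norm{[-\bs^k]_+}&\le\norm{\br^k}+\norm{\bd^{k+1}}.\label{eq:neg}
\end{align}

\subsection{Averaging}
If $\norm{W^k-J}\le\sigma<1$, then $\hz^k_\perp=(W^k-J)\bz^k_\perp$ has norm at most $\sigma a_k$.
So $a_{k+1}\le\sigma a_k+\norm{\br^k}$, and convexity of the square gives
\begin{equation}\label{eq:avg}
a_{k+1}^2\le\sigma a_k^2+\frac{\norm{\br^k}^2}{1-\sigma}.
\end{equation}

\section{Proof of Theorem~\ref{thm:mixing}}\label{app:mixing}
\subsection{Deriving the one-step inequality}
Let $\bt^k=\bs^{k-1}_\perp+\be^k$.
Since $\theta=1$, \eqref{eq:rec} gives $\bt^{k+1}-\bt^k=\br^k$.
Hence
\[
\norm{\bt^{k+1}}^2-\norm{\bt^k}^2+\norm{\br^k}^2
=2\ip{\bt^{k+1},\br^k}
=2\ip{\be^{k+1},\br^k+\bs^k}-2\tau^{k+1}-2\ip{\bs^k,\hz^k_\perp}.
\]
Apply \eqref{eq:vi} with $\bz=1_N\otimes\zeta^*$, and then Lemma~\ref{lem:gap} with $\rho L\le1/2$.
This yields
\begin{equation}\label{eq:onestep}
\norm{\bt^{k+1}}^2-\norm{\bt^k}^2+2\rho\Phi^{k+1}+2\tau^{k+1}
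\le-\norm{\br^k}^2-2\norm{\bd^{k+1}}^2-2\ip{\bs^k,\hz^k_\perp}.
\end{equation}

\subsection{Bounding the network term}
Let $s$ and $y$ be the $l$th slices of $\bs^k$ and $\bz^k$.
From $1_N^Ts=N\rho\bar c_l$ and \eqref{eq:mixing},
\[
\norm{s}_1=N\rho\bar c_l+2\norm{[-s]_+}_1,
\qquad
\norm{(W^k-J)y}_\infty\le\frac{\min\{\norm{y}_1,\norm{y_\perp}_1\}}{6N}.
\]
Either $\bar c_l=0$ or $y\ge0$.
Multiplying these two relations and using $\norm{\cdot}_1\le\sqrt N\norm{\cdot}$, we obtain
\[
2\,|\ip{s,(W^k-J)y}|\le\tfrac13\rho\bar c_l\,1_N^Ty+\tfrac23\norm{[-s]_+}\,\norm{y_\perp}.
\]
Sum over $l$, and use the Cauchy--Schwarz inequality, \eqref{eq:neg}, and Young's inequality:
\begin{equation}\label{eq:network}
2\,|\ip{\bs^k,\hz^k_\perp}|
\le\tfrac13\tau^k+\tfrac23\big(\norm{\br^k}+\norm{\bd^{k+1}}\big)a_k
\le\tfrac13\tau^k+\tfrac12\norm{\br^k}^2+2\norm{\bd^{k+1}}^2+\tfrac5{18}a_k^2 .
\end{equation}
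Condition \eqref{eq:mixing} implies $\norm{W^k-J}\le1/6$, so \eqref{eq:avg} gives
$\frac5{18}a_k^2\le\frac13(a_k^2-a_{k+1}^2)+\frac25\norm{\br^k}^2$.
Insert this and \eqref{eq:network} into \eqref{eq:onestep}.
With $V^k=\norm{\bt^k}^2+\frac13(a_k^2+\tau^k)\ge0$, the result is
\[
2\rho\Phi^{k+1}+\tfrac53\tau^{k+1}\le V^k-V^{k+1}.
\]
By Lemma~\ref{lem:gap}, $2\rho\Delta^{k+1}\le2\rho\Phi^{k+1}+2N\tau^{k+1}\le2N(V^k-V^{k+1})$.
Summing proves \eqref{eq:bound} with
\[
C_0=2\rho(\Delta^0+\Delta^1)+2NV^1 .
\]
This constant does not involve the network, because $\bz^1$ is computed with $W^0=I$.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
\subsection{Bounding the disagreement}
Now let $\bt^k=\bs^{k-1}_\perp+\theta\bz^k_\perp=\bs^k_\perp+\theta\hz^k_\perp$.
Then $\bt^{k+1}-\bt^k=\theta\br^k_\perp$, so
\[
\tfrac1\theta\big(\norm{\bt^{k+1}}^2-\norm{\bt^k}^2\big)
\le2\ip{\bs^k_\perp,\br^k}+2\theta\sigma a_k\norm{\br^k}+\theta\norm{\br^k}^2 .
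\]
For the first term, use \eqref{eq:vi} with $\bz=\hz^k$ and the identity $\ip{\bar\bs,\br^k}=\tau^{k+1}-\tau^k$.
For the second, use Young's inequality and \eqref{eq:avg}.
These give
\begin{align*}
\ip{\bs^k_\perp,\br^k}&\le\ip{\bd^{k+1},\br^k}-\norm{\br^k}^2+\tau^k-\tau^{k+1},\\
2a_k\norm{\br^k}&\le(1-\sigma)a_k^2+\frac{\norm{\br^k}^2}{1-\sigma}
\le a_k^2-a_{k+1}^2+\frac{2\norm{\br^k}^2}{1-\sigma}.
\end{align*}
Thus $U^k=\norm{\bt^k}^2/\theta+2\tau^k+\theta\sigma a_k^2\ge0$ satisfies
\[
U^{k+1}-U^k\le2\ip{\bd^{k+1},\br^k}-2\eta\norm{\br^k}^2
\le\tfrac1\eta\norm{\bd^{k+1}}^2-\eta\norm{\br^k}^2 .
\]
Let $\sum$ denote the sum over $k=1,\dots,K$, and put $X_K=U^1+a_1^2+\sum\norm{\bd^{k+1}}^2$.
Summing \eqref{eq:avg} and the last inequality, and using $\eta<1$, we get
\begin{equation}\label{eq:gain}
(1-\sigma)^2\sum a_{k+1}^2\ \le\ a_1^2+\sum\norm{\br^k}^2\ \le\ X_K/\eta^2 .
\end{equation}

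\subsection{Bounding the term $\Phi^k$}
Since $\br^k=\be^{k+1}-W^k\be^k$ and $\norm{W^k}=1$, we have $2\ip{\br^k,\be^{k+1}}\ge\norm{\be^{k+1}}^2-\norm{\be^k}^2$.
Also $\ip{\bs^k,1_N\otimes\zeta^*}=0$ by \eqref{eq:slack}.
So \eqref{eq:vi} with $\bz=1_N\otimes\zeta^*$ and Lemma~\ref{lem:gap} give
\begin{equation}\label{eq:second}
\norm{\be^{k+1}}^2-\norm{\be^k}^2+2\rho\Phi^{k+1}+\frac{\norm{\bd^{k+1}}^2}{\rho L}
\le-2\ip{\bs^k,\bz^{k+1}}.
\end{equation}
Let $s$ and $y$ be the $l$th slices of $\bs^k$ and $\bz^{k+1}$, and let $m=\min_iy_i$.
Then $m\,1_N^Ts=N\rho\bar c_l\,m\ge0$, because $\bar c_l=0$ for an equality, while $\bar c_l,m\ge0$ for an inequality.
Each entry of the zero-sum vector $y_\perp$ has square at most $(1-1/N)\norm{y_\perp}^2$, so
$\norm{y-m1_N}^2=\norm{y_\perp}^2+N(\min_i y_{\perp,i})^2\le N\norm{y_\perp}^2$.
As $y-m1_N\ge0$, it follows that
\[
-\ip{s,y}\le\ip{-s,\,y-m1_N}\le\sqrt N\,\norm{[-s]_+}\,\norm{y_\perp}.
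\]
Sum over $l$ and $k$.
By the Cauchy--Schwarz inequality, \eqref{eq:neg}, \eqref{eq:gain}, and \eqref{eq:steps},
\[
-2\sum\ip{\bs^k,\bz^{k+1}}
\le2\sqrt N\sum\big(\norm{\br^k}+\norm{\bd^{k+1}}\big)a_{k+1}
\le\frac{4\sqrt N\,X_K}{\eta^2(1-\sigma)}
\le\frac{X_K}{\rho L}.
\]
When we sum \eqref{eq:second}, the terms $\norm{\bd^{k+1}}^2$ therefore cancel, leaving
\begin{equation}\label{eq:phi}
2\rho\sum\Phi^{k+1}\le C_1:=\norm{\be^1}^2+\frac{U^1+a_1^2}{\rho L}.
\end{equation}

\subsection{Bounding the term $T^k$}
By \eqref{eq:phi}, Lemma~\ref{lem:gap}, and \eqref{eq:lip}, the sequence $X_K$ is bounded.
Hence $\bd^k\to0$, and \eqref{eq:gain} gives $\br^k\to0$ and $a_k\to0$.
The equality entries of $\bs^k$ are those of $\bd^{k+1}-\br^k$, so they tend to zero.

Fix an inequality entry $(i,l)$.
By \eqref{eq:neg}, $\liminf_k s_{il}^k\ge0$.
If $\zeta_{il}^{k+1}=0$, then $s_{il}^{k+1}\le s_{il}^k$ by \eqref{eq:rec}.
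If $\zeta_{il}^{k+1}>0$, then $s_{il}^k=\delta_{il}^{k+1}-r_{il}^k$, so
\[
s_{il}^{k+1}\le\norm{\bd^{k+1}}+\norm{\br^k}+2\theta a_{k+1},
\]
and the right side tends to zero.
If the second case occurs infinitely often, it follows that $s_{il}^k\to0$.
Otherwise $\zeta_{il}^k=0$ for all large $k$, and $s_{il}^k$ eventually decreases to a nonnegative limit.

Thus $\bs^k$ converges, and $\bw^k$ converges to an optimal allocation with slacks $c_i=\lim_k s_i^k/\rho$.
For each entry, either $c_{il}=0$ or $\zeta_{il}^k=0$ for all large $k$.
For this allocation, only finitely many $T^k$ are therefore nonzero, and \eqref{eq:bound} holds with
\[
C_0=2\rho(\Delta^0+\Delta^1)+C_1+2\rho\sum_{k\ge2}T^k .
\]
If no inequality is inactive at $\bx^*$, all slacks vanish and the last sum is zero.
\hfill$\square$

\end{document}
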